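# Rank Restricted Coordinate Shadows: Classification in Rank Two and Universality from Rank Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Project the positive semidefinite matrices of rank at most $r$ onto the entries indexed by a graph. Davidson and Wolkowicz asked when the image is closed. For $r=2$ we determine all such graphs. For every fixed $r\ge3$ we prove that the question is $\forall\exists\mathbb R$-complete, even for bipartite graphs, where it concerns ordinary low-rank matrix completion. In particular, our construction gives graphs for which closure fails only at irrational data.

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices, possibly with loops, and let $\mathcal S^n_{r+}$ be the set of positive semidefinite (PSD) matrices of order $n$ and rank at most $r$. Keeping only the entries indexed by $E$ maps $\mathcal S^n_{r+}$ onto its *coordinate shadow* $\mathcal P_r(G)\subseteq\mathbb R^E$. The shadow is closed exactly when every partial matrix on $G$ has a best least squares fit from $\mathcal S^n_{r+}$.

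Closure has a simple graph-theoretic description for $r=n$, due to Drusvyatskiy, Pataki and Wolkowicz [8], and for $r=1$, due to Davidson and Wolkowicz [6]. The latter posed the problem for general $r$. They conjectured that tripartite graphs govern rank two, and multipartite graphs the higher ranks.

**Question 1.1.** For fixed $r\ge2$, which graphs have a closed shadow, and can they be recognized efficiently?

We show that the answer changes completely between ranks two and three.

- For $r=2$ there is an explicit criterion in terms of cycles and degrees, testable in linear time (Theorem 2.1). It refutes the conjecture of [6].
- For every fixed $r\ge3$, deciding closure is as hard as deciding arbitrary $\forall\exists$ sentences over the reals, and no harder (Theorem 4.1). The hardness comes from a universality theorem for the missing limit points (Theorem 3.1).

Non-closed completion problems appear in [10, 18]. Completion of *generic* data is studied in [2, 3]. Completing *given* data to rank three is NP-hard [16]. That result does not settle Question 1.1, whose input is a graph with no numbers attached. For the related class of sparse matrix products, closure is shown to be decidable in [14]. Other $\forall\exists\mathbb R$-complete problems can be found in [4, 7, 11, 17]. Our threshold parallels the one between 2-choosability and 3-choosability, whose study began in [9].

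The rest of this section fixes notation and gives two reductions. Section 2 treats rank two. Section 3 contains the main construction, and Section 4 determines the complexity. Section 5 collects the conclusions.

### 1.1 Background

We call $a\in\mathbb R^E$ *data*, and write $\mathbb Q(a)$ for the field generated by its entries. A *realization* of $a$ in $\mathbb R^r$ is a family of vectors $(p_v)_{v\in V}$ with
$$\langle p_u,p_v\rangle=a_{uv}\qquad(uv\in E).$$
Thus $\mathcal P_r(G)$ is the set of realizable data. If $G$ is bipartite, it is also the set of partial rectangular matrices with a completion of rank at most $r$. We say that $G$ is *$r$-full* if $\mathcal P_r(G)=\mathbb R^E$. For bipartite $G$, the least such $r$ is the maximal real completion rank of [3].

Our starting point is the following. A single vertex counts as complete bipartite.

**Theorem 1.1** ([6]). *Let $G$ be connected and $r\ge1$.*

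1. *If $G$ has a loop, then $\mathcal P_r(G)$ is closed if and only if every vertex has a loop.*
2. *If $G$ is complete bipartite, then $\mathcal P_r(G)$ is closed.*
3. *If $G$ is loopless and $\mathcal P_1(G)$ is closed, then $G$ is complete bipartite.*

The class $\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of sentences $\forall x\in\mathbb R^k\,\exists y\in\mathbb R^m\,\varphi(x,y)$, where $\varphi$ is a Boolean combination of integer polynomial inequalities. It contains NP, coNP and $\Pi_2^p$, and lies in PSPACE; see [17]. A *straight-line program* computes polynomials from variables and the constants $0,\pm1$ by a sequence of additions and multiplications.

### 1.2 Preliminary Results

**Lemma 1.1.** *If $\mathcal P_r(G)$ is closed, so is $\mathcal P_r(H)$ for every induced subgraph $H$. If every component of $G$ has a closed shadow, so does $G$.*

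*Proof.* Data on $H$ is realizable if and only if its extension by zeros to $G$ is realizable. The shadow of $G$ is the product of the shadows of its components. ∎

Lemma 1.1 and Theorem 1.1 dispose of loops.

**Assumption 1.1.** From here to the end of Section 3, all graphs are loopless.

A graph is *$r$-degenerate* if its vertices can be ordered so that each has at most $r$ earlier neighbours. The next lemma is standard; compare [3, Corollary 4.5].

**Lemma 1.2.** *If $v$ has degree at most $r$ and $\mathcal P_r(G-v)$ is dense, then $\mathcal P_r(G)$ is dense. Hence the shadow of an $r$-degenerate graph is dense, and it is closed if and only if the graph is $r$-full.*

*Proof.* Approximate the data on $G-v$ by a realization. Perturb it so that the neighbours of $v$ receive linearly independent vectors. The linear equations for $p_v$ are then solvable. ∎

## 2 Rank Two Case, $r=2$

### 2.1 Graphs with All Data Completable

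Consider the following condition. Cycles need not be induced, and degrees are taken in $G$.

> **(C)** Every odd cycle contains a vertex of degree 2, and every even cycle contains two nonadjacent vertices of degree 2.

We first restate it for connected $G$. Let $B$ be the set of vertices of degree other than 2; if $G$ is a cycle, let $B$ be any one vertex. Each component of $G-B$ is a path $w_1\dots w_k$, which we call a *$k$-thread*. It extends to a walk $u\,w_1\dots w_k\,v$ with *ends* $u,v\in B$. The ends may coincide if $k\ge2$.

A cycle violating (C) either lies in $B$, or is even and uses exactly one thread, with $k\le2$. So (C) is equivalent to:

> **(C′)** $G[B]$ is a forest, the ends of a 1-thread are never joined by an even path in $G[B]$, and the ends of a 2-thread are never joined by an odd path in $G[B]$.

This can be tested in linear time by 2-colouring the trees of $G[B]$.

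**Proposition 2.1.** *$G$ is 2-full if and only if it satisfies* (C).

*Proof.* For necessity, let $Z$ be a cycle violating (C). Put $a=1$ on all edges outside $Z$. If $Z$ is odd, put $a=0$ on $Z$. If $Z$ is even, some edge $uv$ of $Z$ contains all its vertices of degree 2. Put $a_{uv}=1$, and $a=0$ on the rest of $Z$.

Every vertex of $Z$ meets a nonzero entry, so it has a nonzero vector in any realization. In the plane, each zero edge of $Z$ then turns the direction by a right angle. For odd $Z$ a nonzero vector would be orthogonal to itself. For even $Z$ we would get $p_u\perp p_v$. Hence $a$ is not realizable.

For sufficiency, assume that $G$ is connected and satisfies (C′), and let $a$ be any data. Deleting the edges with nonzero entries splits the forest $G[B]$ into subtrees. Give each subtree an angle $\theta$, these angles being distinct modulo $\pi/2$. Give its two colour classes the directions $\theta$ and $\theta+\pi/2$.

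An edge of $G[B]$ with a nonzero entry joins different subtrees, so its two directions are not orthogonal. Working outward from a root of each tree, we can therefore choose nonzero vectors in these directions that realize $a$ on $G[B]$. Two of these vectors are parallel only if their vertices are joined by an even path in $G[B]$. They are orthogonal only if their vertices are joined by an odd path.

It remains to fill in each thread. Let $b_0,\dots,b_k$ be the entries along $u\,w_1\dots w_k\,v$.

*Case $k=1$.* By (C′), $p_u$ and $p_v$ are independent, so we can solve for $p_{w_1}$.

*Case $k=2$.* By (C′), $\langle p_u,p_v\rangle\ne0$. Let $J$ be rotation by $\pi/2$. The two outer equations have the solutions $p_{w_1}=q_1+sJp_u$ and $p_{w_2}=q_2+tJp_v$, with $s,t\in\mathbb R$. Their inner product is affine in each of $s$ and $t$, and the coefficient of $st$ is $\langle p_u,p_v\rangle$. So it takes every real value, including $b_1$.

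*Case $k\ge3$.* Choosing nonzero vectors for $w_1,\dots,w_{k-3}$ in turn reduces us to $k=3$, with arbitrary nonzero end vectors. If the line $\langle p_u,\cdot\rangle=b_0$ contains a vector not orthogonal to $p_v$, take it as $p_{w_1}$ and argue as for $k=2$. Otherwise $b_0=0$ and $p_u\parallel p_v$. By symmetry we may also assume $b_3=0$. Take a unit vector $e\perp p_u$ and assign $b_1e,\ e,\ b_2e$ to $w_1,w_2,w_3$. ∎

### 2.2 Minimal Examples of Failure

**Lemma 2.1.** *Suppose $H$ has minimum degree at least 3 and $H-v$ satisfies* (C) *for every vertex $v$. Then $H$ is $K_4$, $K_{1,2,2}$ or $K_{3,3}$.*

*Proof.* The hypotheses give:

> $(*)$ A vertex outside a cycle is adjacent to a vertex of degree 3 on the cycle. If the cycle is even, it is adjacent to two nonadjacent such vertices.

Let $Z$ be a shortest cycle, $g$ its length, and $R\ne\emptyset$ the set of remaining vertices. A vertex of degree 3 on $Z$ has at most one neighbour in $R$. So $|R|\le g$, and $|R|\le g/2$ if $g$ is even.

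If $g=4$, then $H$ has at most six vertices. The neighbourhoods of two adjacent vertices are disjoint independent sets of size at least 3, so $H=K_{3,3}$.

If $g=3$ and $|R|\le2$, then $H$ is $K_4$, or $K_5$ minus a matching. Since $K_4$ violates (C), the matching must have two edges, which gives $K_{1,2,2}$.

In the remaining cases every vertex of $R$ has exactly one neighbour on $Z$. For $g=|R|=3$ this follows from $(*)$ by counting. For $g\ge5$, two neighbours would create a shorter cycle. Hence $H[R]$ has minimum degree at least 2 and contains a cycle $Z'$, of length at least $g$. It follows that $|R|=g$, that $g$ is odd, and that the edges between $Z$ and $Z'$ form a perfect matching.

Take an edge $xy$ of $Z$, with partners $x',y'$ on $Z'$. The path $x'xyy'$ and the odd arc of $Z'$ between $x'$ and $y'$ form an even cycle. If $g=3$, the third vertex of $Z$ has only the adjacent neighbours $x,y$ on this cycle. If $g\ge5$, some vertex of $Z$ is adjacent to neither $x$ nor $y$, and it has at most one neighbour on this cycle. Both cases contradict $(*)$. ∎

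**Lemma 2.2.** *The sets $\mathcal P_2(K_4)$ and $\mathcal P_2(K_{1,2,2})$ are not closed.*

*Proof.* These graphs are wheels whose rim $Z$ has length 3 or 4. Give the hub the vector $te_1$ and each rim vertex the vector $t^{-1}e_1$. For length 4, add $e_2$ at two adjacent rim vertices. As $t\to\infty$, the data converge to the nonrealizable data built from $Z$ in Proposition 2.1. ∎

### 2.3 Characterization of Closure

**Theorem 2.1.** *Let $G$ be connected and loopless. Then $\mathcal P_2(G)$ is closed if and only if $G$ is complete bipartite or satisfies* (C).

*Proof.* Sufficiency follows from Theorem 1.1 and Proposition 2.1.

Now suppose that $\mathcal P_2(G)$ is closed and (C) fails. Let $H$ be a minimal induced subgraph violating (C). Its shadow is closed and is not the whole space, so it is not dense. By Lemma 1.2 and Proposition 2.1, $H$ has minimum degree at least 3. Lemmas 1.1, 2.1 and 2.2 give $H=K_{3,3}$.

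Extend $H$ to a maximal induced complete bipartite subgraph, with sides $U$ and $W$. If this is not all of $G$, some outside vertex $w$ has a neighbour in it. The vertex $w$ is not adjacent to all of $U\cup W$, because $G$ has no induced $K_{1,2,2}$. By maximality, its neighbourhood in $U\cup W$ is not exactly one side. So one side, say $U$, contains a neighbour $u_1$ and a non-neighbour $u_2$ of $w$.

Choose a third vertex $u_3\in U$ and distinct $v_2,v_3\in W$. Put
$$p_w=p_{u_2}=te_1,\qquad p_{u_1}=p_{v_2}=t^{-1}e_1,\qquad p_{u_3}=p_{v_3}=e_2,$$
and let all other vectors be zero. Since $wu_2\notin E$, the data converge as $t\to\infty$.

In the limit, the block indexed by $\{u_2,u_3\}\times\{v_2,v_3\}$ is the identity. So $p_{v_2},p_{v_3}$ form a basis in any realization of the limit. The entries on $u_1v_2$ and $u_1v_3$ vanish, which forces $p_{u_1}=0$. But the entry on $wu_1$ is 1. This contradicts closure. ∎

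**Remark 2.1.** The complete tripartite graph $K_{1,2,2}$ fails closure in rank two. The 5-cycle has a closed shadow, although it is neither bipartite nor complete tripartite. So both directions of the conjecture in [6] fail. The proof also shows that failure in rank two is always witnessed by a limit point with entries in $\{0,1\}$.

## 3 Guards, Registers, Selectors

We now encode a sentence $\forall x\,\exists y$ in a graph. The data will play the role of $x$, and the realization that of $y$. The difficulty is that we cannot prescribe any entries: when the sentence is true, *all* data must be realizable.

Two devices overcome this. A scaling argument shows that, on most of the graph, one fixed choice of data is the hardest. A twelve-vertex graph then converts arbitrary data, however degenerate, into a number in $[0,1]$.

Until Section 3.4, vectors lie in $\mathbb R^3$. All graphs are bipartite, and we call the two vertex classes *points* and *lines*. For invertible $T$, the substitution
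$$p_v\mapsto Tp_v\ \text{ on points},\qquad p_v\mapsto T^{-\top}p_v\ \text{ on lines}\tag{3.1}$$
preserves the data.

### 3.1 Guards

We consider graphs $H$ with three kinds of vertices: *inputs*, which are pairwise nonadjacent, *working vertices*, and *guards*.

Let $S$ be a set of at most three non-guard vertices from one class. To *guard* $S$ is to add $|S|$ new guards, each adjacent to all of $S$ and to nothing else. Let $E_0$ be the set of edges not incident with guards. The *reference data* $a^*$ is zero on $E_0$, and is an identity matrix between each guarded set and its guards.

A *configuration* assigns vectors to the non-guard vertices so that adjacent vertices are orthogonal and every guarded set is linearly independent. Every realization of $a^*$ restricts to a configuration. A configuration is *regular* if the map
$$\Phi:\ (p_w)_{w\text{ working}}\longmapsto(\langle p_u,p_v\rangle)_{uv\in E_0},$$
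with the input vectors held fixed, has surjective derivative there. This is a transversality condition of the same kind as the strong Arnold property [5].

**Lemma 3.1.** *If $p$ is a regular configuration, then all data on $H$ can be realized with the input vectors of $p$.*

*Proof.* Let $a$ be any data. For $uv\in E_0$ put $a^\varepsilon_{uv}=\varepsilon^ja_{uv}$, where $j\in\{1,2\}$ is the number of working vertices among $u,v$. Then $a^\varepsilon\to0=\Phi(p)$ as $\varepsilon\to0$.

By the implicit function theorem, for small $\varepsilon>0$ the equation $\Phi(p')=a^\varepsilon$ has a solution so close to $p$ that all guarded sets remain independent. Divide its working vectors by $\varepsilon$. This realizes $a$ on $E_0$ and preserves independence. Each guard now has independent neighbours, so we can solve for its vector. ∎

### 3.2 Registers

An input vector is *admissible* if it is a nonzero multiple of $(\xi,\eta,1)$ for a point, or of $(\xi,-1,\eta)$ for a line. We call this vector its *normalization*, and $\xi,\eta$ its *parameters*. Geometrically, it is the finite point $(\xi,\eta)$ or the line $Y=\xi X+\eta$. Let $\tau$ list the parameters of all inputs.

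The next lemma uses von Staudt's arithmetic with points and lines, as in Mnëv's universality theorem [15]. We give the details because we need it to be regular and never to degenerate.

**Lemma 3.2.** *Let a set of inputs be given, together with a straight-line program for $g_1,\dots,g_q\in\mathbb Z[\tau,\sigma]$, where $\sigma$ is a further list of variables. One can construct in polynomial time a connected graph $H$ as above, of size linear in the program length and the number of variables, such that:*

1. *Every configuration, after a substitution (3.1), has admissible inputs whose parameters satisfy $g(\tau,\sigma)=0$ for some real $\sigma$.*
2. *Admissible input vectors extend to a regular configuration whenever there is $\sigma$ with $g(\tau,\sigma)=0$ at which $\partial g/\partial\sigma$ has rank $q$.*
3. *The vertices can be ordered, inputs first, so that each has at most three earlier neighbours.*

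*Proof.* Start with four working points $O,I,X_\infty,Y_\infty$, and guard every triple of them. In any configuration, a substitution (3.1) turns their vectors into nonzero multiples of
$$(0,0,1),\quad(1,1,1),\quad(1,0,0),\quad(0,1,0).\tag{3.2}$$
We describe everything in these coordinates.

A *step* takes two vertices $u,v$ of the same class, adds a new working vertex $u*v$ adjacent to both, and guards $\{u*v\}$. If $p_u,p_v$ are independent, this forces $p_{u*v}$ to be a nonzero multiple of $p_u\times p_v$. So $u*v$ is the line through two points, or the intersection of two lines. First construct
$$\Delta=O*I,\qquad L_\infty=X_\infty*Y_\infty,\qquad L_0=O*Y_\infty,\qquad L_1=I*Y_\infty .$$
These are the diagonal, the line at infinity, and the lines $X=0$ and $X=1$.

Add a working point $S_j$ for each variable $\sigma_j$. Guard $\{P,X_\infty,Y_\infty\}$ whenever $P$ is an input point or some $S_j$. Guard $\{\ell,L_0,L_1\}$ for every input line $\ell$. These guards say precisely that the inputs are admissible and the $S_j$ are finite. The first coordinate of $S_j$ will be $\sigma_j$.

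A *register* for a number $\alpha$ is a point vertex located at $(\alpha,\alpha)$. Thus $O$ and $I$ are registers for 0 and 1. We use the following constructions.

- *Coordinates.* For a finite point $P$, the vertices $(P*Y_\infty)*\Delta$ and $(P*X_\infty)*\Delta$ are registers for its two coordinates.
- *Pairing.* For finite $P,Q$, the point $[P,Q]=(P*Y_\infty)*(Q*X_\infty)$ has the first coordinate of $P$ and the second coordinate of $Q$.
- *Arithmetic.* Let $A,B,C$ be registers for $\alpha,\beta,\gamma$. Then $M=(O*[I,A])*L_\infty$ is the point at infinity of slope $\alpha$, and $(M*[O,C])*(B*Y_\infty)$ is the point $(\beta,\alpha\beta+\gamma)$. This gives sums and products.
- *The constant $-1$.* With $M'=([I,O]*[O,I])*L_\infty$, the point $(O*M')*L_1$ is $(1,-1)$.
- *Input lines.* If $\ell$ has parameters $\xi,\eta$, then $\ell*L_0=(0,\eta)$ and $\ell*L_1=(1,\xi+\eta)$. From these we get registers for $\xi$ and $\eta$.

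Apart from $X_\infty*Y_\infty$, each step on points uses a finite and an infinite point, or two finite points with first coordinates 0 and 1. Each step on lines uses two nonparallel lines, or a finite line and $L_\infty$. Hence the two arguments of every step are independent, for all values of $\tau$ and $\sigma$.

Follow the program to obtain a new register for each $g_j$, and join it to $L_0$ by a *closing edge*. Orthogonality on this edge says that $g_j=0$. This completes $H$ and proves part 1. For part 3, list the inputs, then the working vertices in order of creation, then the guards.

For part 2, keep the given input vectors. For variable $\sigma'$, define $p(\sigma')$ by (3.2), by $p_{S_j}=(\sigma'_j,0,1)$, and by $p_{u*v}=p_u\times p_v$. Along this smooth family all guarded sets are independent and all edges created by steps have value zero. The $j$th closing edge has value $\lambda_j(\sigma')g_j(\tau,\sigma')$, where $\lambda_j$ is smooth and nowhere zero. So $p(\sigma)$ is a configuration.

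Write the derivative of $\Phi$ there as $(J_1,J_2)$, for the step edges and the closing edges. The two edges of a step have derivative of rank two with respect to the new vector, and they involve no later vector. So $J_1$ is surjective, by block triangularity. The tangent vectors of the family lie in $\ker J_1$. By the rank hypothesis, $J_2$ maps them onto $\mathbb R^q$. Hence $(J_1,J_2)$ is surjective. ∎

### 3.3 Selectors

A *selector* is a 4-cycle $u_1v_1u_2v_2$ in which each cycle vertex $c$ has two pendant neighbours $c',c''$. The $u_i$ are points and the $v_j$ are lines. The eight pendant vertices will serve as inputs. Given their vectors, put $\hat c=p_{c'}\times p_{c''}$ and
$$N=\langle\hat u_1,\hat v_1\rangle\langle\hat u_2,\hat v_2\rangle,\qquad D=\langle\hat u_1,\hat v_2\rangle\langle\hat u_2,\hat v_1\rangle .$$
If $(N,D)\ne(0,0)$, the *value* of the selector is
$$\frac{N^2}{N^2+D^2}\in[0,1].$$
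It is unchanged by rescaling an input vector or by rotating all vectors.

For $x\in[0,1]$, let $b(x)$ be the data that vanishes on the pendant edges and has
$$b_{u_1v_1}=\sqrt x,\qquad b_{u_1v_2}=\sqrt{1-x},\qquad b_{u_2v_1}=b_{u_2v_2}=1 .$$

**Lemma 3.3.**

1. *If the value is defined in a realization of $b(x)$, it equals $x$.*
2. *Any data $b$ on a selector has a realization with admissible inputs whose value is defined and lies in $\mathbb Q(b)$.*

*Proof.* In a realization of $b(x)$, each cycle vector $p_c$ is nonzero and orthogonal to $p_{c'}$ and $p_{c''}$. So $\hat c=\lambda_cp_c$ for some scalar $\lambda_c$. Then $(N,D)=\big(\prod_c\lambda_c\big)(\sqrt x,\sqrt{1-x})$, which proves part 1.

For part 2, realize the cycle by
$$p_{u_1}=e_1,\qquad p_{u_2}=e_2,\qquad p_{v_j}=(b_{u_1v_j},\,b_{u_2v_j},\,1).$$
Then reset $p_c=0$ at every cycle vertex where all four entries vanish. This still realizes the data on the cycle.

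Call $c$ *tied* if $p_c\ne0$ and both pendant entries at $c$ vanish. For tied $c$ put $n_c=p_c$. For the other cycle vertices, one at a time, choose $n_c\in\mathbb Q^3$ that is not a multiple of $p_c$ and is not orthogonal to any $n_d$ already defined.

We choose $p_{c'},p_{c''}$ to be a basis of the plane $n_c^\perp$, with coordinates in $\mathbb Q(b)$, that realizes the pendant entries. If both entries vanish, then $c$ is tied or $p_c=0$, and any basis works. Otherwise $p_c$ is nonzero and not parallel to $n_c$, so it defines a nonzero linear functional on the plane. Such a functional takes any prescribed nonzero pair of values on a suitable basis. In all cases $\hat c$ is a nonzero multiple of $n_c$.

For a cycle edge $cd$, the factor $\langle\hat c,\hat d\rangle$ can therefore vanish only if $c$ and $d$ are both tied and $b_{cd}=0$. Suppose $N=D=0$. Then each of the two perfect matchings of the cycle contains such an edge. These two edges share a vertex $c$. It is tied, and both its cycle entries vanish. So all four entries at $c$ vanish and $p_c$ was reset to zero, a contradiction.

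Thus the value is defined and lies in $\mathbb Q(b)$. A generic rotation makes the eight nonzero input vectors admissible. ∎

### 3.4 Universality

For $F\in\mathbb Z[x_1,\dots,x_k,y_1,\dots,y_m]$, let
$$\mathcal K_F=\{x\in[0,1]^k:\ F(x,y)\le0\ \text{ for all }y\in\mathbb R^m\}.$$

**Theorem 3.1.** *Fix $r\ge3$. From a straight-line program of length $L$ for $F$, one can construct in polynomial time a connected, bipartite, $r$-degenerate graph $G$ with $O(L+k+m)$ vertices such that:*

1. *There is a continuous injection $\iota:[0,1]^k\to\mathbb R^E$ with $\iota(x)\notin\mathcal P_r(G)$ if and only if $x\in\mathcal K_F$.*
2. *For every $a\in\mathbb R^E\setminus\mathcal P_r(G)$, the set $\mathcal K_F$ contains a point with coordinates in $\mathbb Q(a)$.*

*Consequently,*
$$\mathcal P_r(G)\text{ is closed}\iff G\text{ is }r\text{-full}\iff\mathcal K_F=\emptyset .$$

*Proof.* First let $r=3$. Take $k$ selectors and use their $8k$ pendant vertices as inputs. Let $N_i,D_i\in\mathbb Z[\tau]$ be the quantities of the $i$th selector, computed from the normalized input vectors. Apply Lemma 3.2 with $\sigma=(z_1,\dots,z_k,y,s)$ and
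$$g_i=z_i(N_i^2+D_i^2)-1\quad(1\le i\le k),\qquad g_{k+1}=s^2F(z_1N_1^2,\dots,z_kN_k^2,\,y)-1 .$$
Let $G$ be the union of the selectors and the resulting graph $H$. It is connected and bipartite. Listing the cycle vertices first and then using Lemma 3.2(3) shows that it is 3-degenerate.

*Claim.* Let $a$ be data on $G$. Suppose its restrictions to the selectors have realizations with admissible inputs and with values $x=(x_1,\dots,x_k)\notin\mathcal K_F$. Then $a$ is realizable.

To see this, choose $y$ with $F(x,y)>0$. Put $z_i=(N_i^2+D_i^2)^{-1}$ and $s=F(x,y)^{-1/2}$. Then $g=0$. The Jacobian of $g$ with respect to $(z,s)$ is triangular, with nonzero diagonal entries $N_i^2+D_i^2$ and $2sF(x,y)$. By Lemmas 3.2(2) and 3.1, the restriction of $a$ to $H$ is realizable with the given input vectors. This proves the claim.

Part 2 follows from the claim and Lemma 3.3(2).

For part 1, let $\iota(x)$ equal $b(x_i)$ on the $i$th selector and $a^*$ on $H$. If $x\notin\mathcal K_F$, then Lemma 3.3 and the claim show that $\iota(x)$ is realizable.

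Conversely, take a realization of $\iota(x)$. Apply the substitution from Lemma 3.2(1) to all of $G$. We get another realization of $\iota(x)$, with admissible inputs and with $g(\tau,\sigma)=0$ for some $\sigma$. The equation $g_i=0$ shows that the $i$th value is defined and equals $z_iN_i^2$. By Lemma 3.3(1) this value is $x_i$. Then $g_{k+1}=0$ gives $F(x,y)>0$, so $x\notin\mathcal K_F$.

To pass from $r$ to $r+1$, add a line $h$ adjacent to all points of $G$, and a new point $h'$ adjacent only to $h$. The new graph is connected and bipartite. Listing $h$ first shows that it is $(r+1)$-degenerate.

Suppose the restriction to $G$ of data $a$ on the new graph has a realization $p$ in $\mathbb R^r$. Assign $(p_u,a_{uh})$ to old points, $(p_v,0)$ to old lines, $e_{r+1}$ to $h$, and $a_{hh'}e_{r+1}$ to $h'$. This realizes $a$, so part 2 persists.

Extend $\iota(x)$ by 1 on $hh'$ and by 0 on the other new edges. In any realization of the extension, $p_h\ne0$ and the old points lie in $p_h^\perp$. Projecting the old lines onto this hyperplane realizes $\iota(x)$ in dimension $r$. Together with the previous paragraph, this shows that part 1 persists.

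The final equivalences follow from parts 1 and 2 and Lemma 1.2. ∎

In contrast with Remark 2.1, failure of closure need not have a $0/1$ witness, or even a rational one.

**Corollary 3.1.** *Let $r\ge3$ and let $\theta$ be a real algebraic number. There is a bipartite graph $G$ such that $\mathcal P_r(G)$ is not closed, and $\theta\in\mathbb Q(a)$ for every $a\notin\mathcal P_r(G)$. In particular, there is a graph on which all rational data are realizable in $\mathbb R^r$ but some real data are not.*

*Proof.* A rational affine change of $\theta$ does not alter $\mathbb Q(\theta)$. So we may assume that $\theta$ is the only root in $[0,1]$ of some $f\in\mathbb Z[x]$. For $F=f^2$ we have $\mathcal K_F=\{\theta\}$. ∎

## 4 Complexity of Closure

### 4.1 A Normal Form for Sentences

We use two published facts.

- **(A)** Deciding $\forall x\in\mathbb R^k\,\exists y\in\mathbb R^m\,\varphi$ remains $\forall\exists\mathbb R$-complete when $\varphi$ is built from strict inequalities using only $\wedge$ and $\vee$ [17, Theorem 1.1].
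- **(B)** There is a polynomial $\pi$ such that every false sentence of this form and of length $\ell$ has a counterexample $x\in[-R,R]^k$, where $R=2^{2^{\pi(\ell)}}$. This follows from quantifier elimination and the ball theorem; see [1, 11].

**Lemma 4.1.** *Given a straight-line program for $F$, it is $\forall\exists\mathbb R$-hard to decide whether $\mathcal K_F=\emptyset$.*

*Proof.* Take a sentence as in (A). Remove its connectives recursively, each time with new variables $\alpha,\beta$, using
$$f>0\ \vee\ g>0\iff\exists\alpha,\beta:\ \alpha^2f+\beta^2g>0,$$
$$f>0\ \wedge\ g>0\iff\exists\alpha,\beta:\ 1-(\alpha^2f-1)^2-(\beta^2g-1)^2>0 .$$
This leaves one strict inequality, given by a program of polynomial length, with the same counterexamples $x$. Compute the number $R$ of (B) by repeated squaring, and substitute $R(2x_i-1)$ for each $x_i$. ∎

### 4.2 Certificates for Failure

Written directly, "some limit point is not realizable" needs three quantifier blocks. We remove one by means of a gradient inequality. The use of an exponentially large exponent, written by repeated squaring, follows [17]. Related results on removing infinitesimal quantifiers are in [4, 12, 17]. We need two more facts.

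- **(K)** For a real polynomial $f$, only finitely many numbers are limits of $f(p_j)$ along sequences with $(1+\|p_j\|)\|\nabla f(p_j)\|\to0$ [13].
- **(Q)** There is an absolute integer $c$ such that the image of any real polynomial map $\mathbb R^\nu\to\mathbb R^2$ of degree at most 8 is a Boolean combination of sign conditions on polynomials of degree less than $2^{c\nu}$ [1, Chapter 14].

Loops are now allowed. For $a\in\mathbb R^E$ and $p\in\mathbb R^{rn}$, put
$$f(p)=\sum_{uv\in E}(\langle p_u,p_v\rangle-a_{uv})^2,\qquad h(p)=(1+\|p\|^2)\|\nabla f(p)\|^2,\qquad d=2^{crn}.$$

**Lemma 4.2.** *We have $a\in\operatorname{cl}\mathcal P_r(G)\setminus\mathcal P_r(G)$ if and only if there is $p_0$ such that, for all $p$,*
$$f(p)>0\qquad\text{and}\qquad\big(f(p)\le f(p_0)\ \Rightarrow\ h(p)\ge f(p)^d\big).\tag{4.1}$$

*Proof.* The condition on $a$ says that $f>0$ everywhere and $\mu:=\inf f=0$.

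Suppose (4.1) holds and $\mu>0$. Then $f(p_0)>\mu$, since otherwise $h(p_0)=0$. For $\varepsilon>0$ let $p_\varepsilon$ minimize $f(p)+\varepsilon\log(1+\|p\|^2)$. Then $f(p_\varepsilon)\to\mu$ as $\varepsilon\to0$, and stationarity gives $h(p_\varepsilon)\le4\varepsilon^2$. For small $\varepsilon$ this contradicts $h(p_\varepsilon)\ge\mu^d$.

Conversely, suppose $f>0$ and $\mu=0$. For small $t>0$ let
$$\psi(t)=\inf\{h(p):f(p)=t\}.$$
By (K), $\psi(t)>0$ for all sufficiently small $t$. The point $(t,\psi(t))$ lies on the boundary of the image of $(f,h)$. By (Q), it is a zero of one of finitely many nonzero polynomials $Q(t,u)$ of degree less than $d$.

Divide each such $Q$ by the largest possible power of $u$. The result has the form $Q_0(t)+uQ_1(t,u)$ with $Q_0\ne0$. Near the origin $Q_1$ is bounded and $|Q_0(t)|\ge\kappa t^{d-1}$ for some $\kappa>0$. So $Q$ has no zero with $0<u<t^d$ and $t>0$ small. Hence $\psi(t)\ge t^d$ for all small $t$, and any $p_0$ with $f(p_0)$ small enough satisfies (4.1). ∎

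### 4.3 Completeness

**Theorem 4.1.** *For every fixed $r\ge3$, deciding whether a graph $G$ has a closed shadow $\mathcal P_r(G)$ is $\forall\exists\mathbb R$-complete. So is deciding whether $G$ is $r$-full. Both problems remain complete for connected, bipartite, $r$-degenerate graphs.*

*Proof.* Hardness follows from Lemma 4.1 and Theorem 3.1. Fullness is a $\forall\exists$ statement by definition.

By Lemma 4.2, closure fails if and only if there exist $a$ and $p_0$ such that (4.1) holds for all $p$. To write $f(p)^d$, introduce universally quantified variables $t_0,\dots,t_{crn}$, with the premise that $t_0=f(p)$ and $t_{i+1}=t_i^2$ for each $i$. Failure of closure is then an $\exists\forall$ sentence of polynomial length, so closure is in $\forall\exists\mathbb R$. ∎

**Corollary 4.1.** *Fix $r\ge3$. If either closure or its failure has certificates of polynomial length that can be checked in polynomial time, then $\mathrm{NP}=\mathrm{coNP}=\forall\exists\mathbb R$.*

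*Proof.* The class $\forall\exists\mathbb R$ contains both NP and coNP, and it would be contained in one of them. ∎

**Remark 4.1.** The hard graphs are bipartite. So Theorem 4.1 also applies to two questions about a sampling pattern for real rectangular matrices: whether every sample has a best approximation of rank at most three, and whether the maximal completion rank is at most three. The generic completion rank, by comparison, can be computed by randomized linear algebra [3].

## 5 Conclusion

The graph-theoretic descriptions of closure in [6, 8] have a counterpart in rank two. They have no efficiently verifiable counterpart in any higher fixed rank, unless the collapse in Corollary 4.1 occurs.

### 5.1 Summary by Rank

Closure is decided component by component. A component with a loop has a closed shadow exactly when all its vertices have loops [6]. For a connected loopless graph:

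1. For $r=1$, closure holds exactly for complete bipartite graphs [6].
2. For $r=2$, closure holds exactly for complete bipartite graphs and for graphs satisfying (C). It can be tested in linear time.
3. For each fixed $r\ge3$, closure is $\forall\exists\mathbb R$-complete. Any prescribed real algebraic number can be forced into the field generated by every missing limit point.

### 5.2 Open Questions

For $r\le2$, a connected loopless graph with a closed shadow is complete bipartite or $r$-full. We have not determined whether this exact alternative holds in every rank.

The missing data in our hard instances form a set of measure zero. What is the complexity of deciding whether a best approximation exists for *almost all* data? Our construction is also not planar, and we do not know whether closure in rank three is easier to decide for planar graphs.

## References

[1] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Second edition, Springer, 2006.

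[2] D. I. Bernstein. Completion of tree metrics and rank 2 matrices. *Linear Algebra Appl.* 533, 2017.

[3] D. I. Bernstein, G. Blekherman and R. Sinn. Typical and generic ranks in matrix completion. *Linear Algebra Appl.* 585, 2020. arXiv:1802.09513.

[4] P. Bürgisser and F. Cucker. Exotic quantifiers, complexity classes, and complete problems. *Found. Comput. Math.* 9, 2009.

[5] Y. Colin de Verdière. Sur un nouvel invariant des graphes et un critère de planarité. *J. Combin. Theory Ser. B* 50, 1990.

[6] I. Davidson and H. Wolkowicz. Rank restricted semidefinite matrices and image closedness. arXiv:1610.09993, 2016.

[7] M. G. Dobbins, L. Kleist, T. Miltzow and P. Rzążewski. Completeness for the complexity class $\forall\exists\mathbb R$ and area-universality. *Discrete Comput. Geom.* 70, 2023.

[8] D. Drusvyatskiy, G. Pataki and H. Wolkowicz. Coordinate shadows of semidefinite and Euclidean distance matrices. *SIAM J. Optim.* 25, 2015.

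[9] P. Erdős, A. L. Rubin and H. Taylor. Choosability in graphs. *Congr. Numer.* 26, 1980.

[10] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32, 2011.

[11] P. Jungeblut, L. Kleist and T. Miltzow. The complexity of the Hausdorff distance. *Discrete Comput. Geom.* 71, 2024.

[12] T. J. Junginger. *Robustness of the Discrete Real Polynomial Hierarchy*. Bachelor's thesis, Karlsruhe Institute of Technology, 2023.

[13] K. Kurdyka, P. Orro and S. Simon. Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.* 56, 2000.

[14] Q.-T. Le, E. Riccietti and R. Gribonval. Does a sparse ReLU network training problem always admit an optimum? arXiv:2306.02666, 2023.

[15] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Lecture Notes in Math.* 1346, Springer, 1988.

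[16] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica* 16, 1996.

[17] M. Schaefer and D. Štefankovič. Beyond the existential theory of the reals. *Theory Comput. Syst.* 68, 2024. arXiv:2210.00571.

[18] J. Tanner, A. Thompson and S. Vary. Matrix rigidity and the ill-posedness of Robust PCA and matrix completion. *SIAM J. Math. Data Sci.* 1, 2019.
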